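\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{A Short Proof of Optimality for Hyper-Scalable Load Balancing with a Strict Queue Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher that must guarantee a queue limit, but can probe its servers only rarely, may have to block jobs. For Poisson arrivals and exponential service times, van der Boor, Borst and van Leeuwaarden bounded the throughput of every dispatcher-driven algorithm in terms of the message rate and the queue limit. They also showed that, for identical servers, their hyper-scalable scheme is throughput-optimal as the number of servers grows.

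We give short, self-contained proofs of both results. The bound, which allows unequal server speeds and adaptive probing, follows from one tangent-line inequality. For optimality, we observe the scheme at multiples of its update interval and use Walrand's delay-line idea. Two one-line identities then give the equilibrium distribution, for the random and the FCFS selection rule at once. No network theorem, phase-type approximation or insensitivity result is used.
\end{abstract}

\section{Introduction}

In a large parallel-server system, finding out where to send a job can cost as much as processing it. It is therefore natural to ask what a dispatcher can achieve with far less than one message per job. Van der Boor, Borst and van Leeuwaarden~\cite{BBL21} answered this question for a dispatcher that must guarantee a limit on the queue position of each admitted job. Their main result has two parts: an upper bound on the throughput, and the asymptotic optimality of a specific scheme \cite[Theorems~1 and~2]{BBL21}. This paper gives simpler proofs of both parts, under the original assumptions.

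\paragraph{Model set-up and hyper-scalable scheme}
Jobs reach a dispatcher according to a Poisson process of rate $\lambda N$, with $\lambda>0$. Each job is at once either blocked or sent to one of $N$ servers. Service times are exponential: server~$n$ completes jobs at the points of a Poisson process $\Pi_n$ of rate $\mu_n>0$, and a point is wasted if the server is empty or pausing. The processes $\Pi_n$, the arrivals, the initial state and any randomization in the algorithm are mutually independent.

Algorithms are \emph{dispatcher-driven}: information leaves a server only when the dispatcher probes it, and the server then reports its queue length instantly. Let $A(T)$ and $L(T)$ be the numbers of admitted jobs and of probes in $[0,T]$. The \emph{throughput} and the \emph{message rate} are the upper limits, as $T\to\infty$, of $\E A(T)/(NT)$ and $\E L(T)/(NT)$.

Queues initially hold at most $K\geq1$ jobs, and a job may be admitted only if it is certain to get a queue position of at most~$K$. The dispatcher can never rule out that a server has completed nothing since its last report. Every algorithm therefore has the following property.
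\begin{itemize}
\item[(Q)] If a server is not probed during some stretch of time, then the jobs it holds at the start of the stretch and the jobs it receives during the stretch number at most $K$ in total.
\end{itemize}

The \emph{hyper-scalable scheme} of~\cite{BBL21} is defined for $\mu_1=\dots=\mu_N=1$ and has a parameter $\tau>0$. A report of queue length $k$ gives the dispatcher $K-k$ \emph{passes} for that server, and each job sent there uses one pass. A server with passes left is \emph{open}, and pauses its work. A server \emph{closes} when its last pass is used, or when a probe yields no passes. It then works for exactly $\tau$ time units, after which it is probed.

An arriving job is blocked if no server is open. Otherwise it goes to a uniformly chosen open server (the \emph{random} rule), or to the open server whose latest probe or job lies furthest in the past (the \emph{FCFS} rule). The scheme respects the queue limit and has message rate at most $1/\tau$.

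\paragraph{Main contributions}
The main simplification concerns the optimality of the scheme. The proof in~\cite{BBL21} embeds the scheme in a general multi-class closed queueing network and makes the closed periods exponential. It verifies the global balance equations once for each selection rule. It then returns to constant closed periods through Erlang distributions and insensitivity.

We use the constant length of the closed periods directly. If time is cut into windows of length $\tau$, then the closing epochs in one window are the probe epochs in the next. A calculation for a single event shows that Poisson probes produce Poisson closings, and this identifies the equilibrium. The same calculation serves both selection rules. Convergence from any initial state takes only a few more lines.

For the upper bound we keep the counting and concavity ideas of~\cite{BBL21}. One tangent line replaces Jensen's inequality and the two monotonicity steps that follow it. The resulting bound is linear in the number of probes, so it applies directly when that number is random. The additive constant also drops from $2KN$ to $KN$.

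\paragraph{Background on load balancing and product forms}
The trade-off between delay, memory and messages was studied in~\cite{GTZ16}, and algorithms with sparse feedback in~\cite{BBL19,MK22}; see~\cite{BBLM22} for a survey. We are not aware of a proof of the two theorems that differs from the one in~\cite{BBL21}. The product form used there belongs to the general theory of~\cite{BCMP75,Kelly79}. Constant delays can be brought into that theory by supplementary variables~\cite{PB68}, by a continuity theorem for phase-type approximations~\cite{Barbour76}, or by a comparison of semigroups~\cite{Zachary07}. Our argument needs none of these steps.

Its ingredients are classical. That Poisson input gives Poisson output, independent of the final state, is Burke's theorem~\cite{Burke56} and, more generally, quasi-reversibility~\cite{Kelly79}. See~\cite{HB76} for a discrete-time version and~\cite{DS83} for product forms under round-robin service. Obtaining the law of a closed system by conditioning on the population is also standard~\cite{Kelly79}. The closest earlier idea is due to Walrand~\cite{Walrand83,Walrand88}, who explained product forms by inserting constant delays in the links of a network, arguing one delay interval at a time, and letting the delays vanish. Our observation is that the hyper-scalable scheme already contains such a delay, so that this reasoning applies exactly and no limit is needed. We prove the required output property from scratch.

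\paragraph{Organization of the paper}
Section~\ref{sec:main} states both theorems, proves the upper bound, and reduces optimality to an invariance property and its corollary. These are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\section{Main results}\label{sec:main}

Write $\Poi(t)$ for a Poisson random variable with mean $t$, and for $\delta>0$ put
\[
M_K(t)=\E\min\{K,\Poi(t)\},\qquad
\bar\mu=\frac1N\sum_{n=1}^N\mu_n,\qquad
\lambda^*(\delta,K)=\delta M_K(\bar\mu/\delta).
\]

\subsection{Universal upper bound}

\begin{theorem}\label{th:bound}
Consider any dispatcher-driven algorithm with queue limit $K$, for arbitrary speeds $\mu_1,\dots,\mu_N$. If the expected number of probes in a given period of length $T$ is at most $\delta NT$, then the expected number of jobs admitted in that period is at most
\[
KN+\lambda^*(\delta,K)\,NT.
\]
If the message rate is at most $\delta$, then the throughput is at most $\min\{\lambda,\lambda^*(\delta,K)\}$.
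\end{theorem}

\begin{proof}
The derivative $M_K'(t)=\Prob(\Poi(t)\leq K-1)$ is positive and decreasing, and $M_K(0)=0$. So the tangent $at+b$ to $M_K$ at $\bar\mu/\delta$ satisfies
\begin{equation}\label{eq:tangent}
M_K(t)\leq at+b\quad(t\geq0),\qquad a,b\geq0,\qquad a\bar\mu+b\delta=\lambda^*(\delta,K).
\end{equation}

Shift time so that the period is $[0,T]$. Let $t_{n,0}=0$, and let $t_{n,1}\leq t_{n,2}\leq\dots$ be the subsequent probe epochs of server $n$. By~(Q), the server completes at most $K$ jobs between two consecutive epochs. Also by~(Q), all but at most $K$ of the jobs sent to it in the period have been completed by its last epoch in the period. Hence
\[
A(T)\leq KN+\sum_{n=1}^N\ \sum_{l\geq1:\,t_{n,l}\leq T}\min\bigl\{K,\Pi_n(t_{n,l-1},t_{n,l}]\bigr\}.
\]

Fix $n$ and $l$. On the event $t_{n,l-1}\leq T$, condition on the history up to $t_{n,l-1}$ and on all sources of randomness other than $\Pi_n$. This determines $t_{n,l}$, because no information leaves server $n$ in between. By the strong Markov property, $\Pi_n$ is still a Poisson process after $t_{n,l-1}$. If $t_{n,l}\leq T$, the corresponding term therefore has conditional mean
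\[
M_K\bigl(\mu_n(t_{n,l}-t_{n,l-1})\bigr)\leq a\mu_n(t_{n,l}-t_{n,l-1})+b.
\]
There are $L(T)$ terms, and the intervals of each server have total length at most $T$. Thus
\[
\E A(T)\leq KN+a\bar\mu NT+b\,\E L(T).
\]
Both claims follow from~\eqref{eq:tangent} and the trivial bound $\E A(T)\leq\lambda NT$.
\end{proof}

\subsection{The hyper-scalable scheme}

From now on all servers have unit speed, and we abbreviate $\lambda^*=\lambda^*(\delta,K)$.

\begin{theorem}\label{th:scheme}
Let $\lambda,\delta>0$ and $\tau=1/\delta$. With $N$ unit-speed servers, under either selection rule and from any initial state, the hyper-scalable scheme has throughput
\[
\lim_{T\to\infty}\frac{\E A(T)}{NT}=\lambda(1-B_N),\qquad
B_N=\frac{\rho^N/N!}{\sum_{m=0}^N\rho^m/m!},\qquad
\rho=\frac{\lambda N}{\lambda^*}.
\]
As $N\to\infty$ with $\lambda$, $\delta$ and $K$ fixed, the throughput tends to $\min\{\lambda,\lambda^*\}$.
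\end{theorem}

By Theorem~\ref{th:bound}, this limit is the best possible. The Erlang formula for the blocking probability $B_N$ is the one found in \cite[Corollary~2]{BBL21}.

\paragraph{Analysis}
Open servers do not work, so every closed period starts with exactly $K$ jobs. The number of passes issued at its end is therefore distributed as
\[
\xi=\min\{K,\Poi(\tau)\},\qquad\text{with mean } M=M_K(\tau)=\lambda^*\tau.
\]
This number is determined by a piece of a service process that has not influenced the dispatcher before the probe. We may thus draw an independent copy of $\xi$ at each probe. (Closed periods already in progress at time $0$ are over by time $\tau$. If necessary, we move the time origin there.)

Cut time into \emph{windows} $(j\tau,(j+1)\tau]$, $j\geq0$. Let $X_j$ be the list of the pass counts of the open servers at time $j\tau$. Let $C_j\subset(0,\tau]$ be the multiset of probe epochs in window $j$, measured from the start of that window. It has one point for each server that is closed at time $j\tau$. During the window, two kinds of event act on the list.
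\begin{itemize}
\item \emph{Probes} occur at the epochs in $C_j$. A copy of $\xi$ is drawn. If $\xi\geq1$, it is appended to the list. If $\xi=0$, a closing occurs.
\item \emph{Jobs} arrive at rate $\Lambda=\lambda N$. If the list is empty, nothing changes. Otherwise its first entry $r$ is removed. If $r\geq2$, then $r-1$ is appended to the list. If $r=1$, a closing occurs.
\end{itemize}
This describes the FCFS rule. For the random rule, the list is shuffled uniformly just before each job.

The final list is $X_{j+1}$. Each closing is followed by a probe exactly $\tau$ later, so the closing epochs form $C_{j+1}$. Hence $(X_j,C_j)_{j\geq0}$ is a Markov chain.

With $\Lambda$ held fixed, these rules make sense for every finite list $x$ with entries in $\{1,\dots,K\}$ and every finite multiset $c\subset(0,\tau]$, and we consider the chain on all such pairs. The length of the list plus the number of closings so far rises by one at a probe and is unchanged by a job. Consequently
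\begin{equation}\label{eq:conserve}
|X_{j+1}|+|C_{j+1}|=|X_j|+|C_j|.
\end{equation}
The actual system lives on the set $S_N=\{(x,c):|x|+|c|=N\}$.

Fix any $\beta\in(0,\Lambda/M)$ and define
\[
u_r=\frac\beta\Lambda\,\Prob(\xi\geq r),\qquad
z=\sum_{r=1}^Ku_r=\frac{\beta M}{\Lambda}<1,\qquad
\pi(x_1,\dots,x_k)=(1-z)\prod_{i=1}^ku_{x_i}.
\]
Then $\pi$ is a probability distribution on lists. It is unaffected by shuffling, and it gives length $k\geq0$ probability $(1-z)z^k$.

\begin{proposition}\label{prop:inv}
Let $\nu$ be the law of $(X,C)$, where $X$ has law $\pi$ and $C$ is an independent Poisson process of rate $\beta$ on $(0,\tau]$. Under either selection rule, $\nu$ is invariant for the chain.
\end{proposition}

\begin{corollary}\label{cor:conv}
Under either selection rule and from any initial law on $S_N$, the law of $(X_j,C_j)$ converges in total variation to $\nu_N=\nu(\,\cdot\mid S_N)$.
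\end{corollary}

Both statements are proved in Section~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
Since $\beta\tau/z=\Lambda\tau/M=\rho$, we have, as a function of $m=0,\dots,N$,
\[
\nu_N(|C|=m)\ \propto\ z^{N-m}\frac{(\beta\tau)^m}{m!}\ \propto\ \frac{\rho^m}{m!}.
\]
This distribution has mean $\rho(1-B_N)$, so $\E|C_j|\to\rho(1-B_N)$ by Corollary~\ref{cor:conv}. The expected number of passes issued in window $j$ is $M\,\E|C_j|$. The total numbers of issued passes and of admitted jobs never differ by more than $KN$. The throughput is therefore $M\rho(1-B_N)/(N\tau)=\lambda(1-B_N)$.

Finally, by monotone convergence,
\[
\frac1{B_N}=\sum_{k\geq0}\Bigl(\frac{\lambda^*}{\lambda}\Bigr)^k\prod_{i=0}^{k-1}\Bigl(1-\frac iN\Bigr)^+
\ \longrightarrow\ \sum_{k\geq0}\Bigl(\frac{\lambda^*}{\lambda}\Bigr)^k
\qquad(N\to\infty),
\]
where the last sum may be infinite. Thus $B_N\to(1-\lambda^*/\lambda)^+$, and $\lambda(1-B_N)\to\min\{\lambda,\lambda^*\}$.
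\end{proof}

\section{Poisson output property and further proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:inv}}

Start a window from $\nu$. Probes and jobs together form a Poisson process of rate $\Lambda+\beta$, independent of the initial list. Given its epochs, each event is independently a probe with probability $q=\beta/(\Lambda+\beta)$, and a job otherwise.

Apply one such event to a list with law $\pi$. A shuffle preserves $\pi$, so we may ignore it. We compute the probability that the new list is $y$, with and without a closing, and multiply it by $\Lambda+\beta$.

\emph{With a closing.} Either a job met the list $(1,y)$, or a probe with $\xi=0$ met the list $y$. This gives
\begin{equation}\label{eq:closing}
\Lambda u_1\pi(y)+\beta\,\Prob(\xi=0)\,\pi(y)=\beta\pi(y).
\end{equation}

\emph{Without a closing.} Suppose that $y=(v,r)$ has last entry $r$. Either a job met the list $(r+1,v)$, or a probe with $\xi=r$ met the list $v$. With $u_{K+1}=0$, this gives
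\begin{equation}\label{eq:noclosing}
\Lambda u_{r+1}\pi(v)+\beta\,\Prob(\xi=r)\,\pi(v)=\Lambda u_r\pi(v)=\Lambda\pi(y).
\end{equation}
If $y$ is empty, then the event was a blocked job, which again gives $\Lambda\pi(y)$.

By~\eqref{eq:closing} and~\eqref{eq:noclosing}, the new list has law $\pi$, a closing occurs with probability $q$, and the two are independent.

Now condition on the event epochs in the window. Let $Y_i$ be the list after $i$ events, and let $I_i$ indicate a closing at the $i$-th event. The pair $(Y_{i+1},I_{i+1})$ is a function of $Y_i$ and fresh randomness. By induction, $I_1,\dots,I_i,Y_i$ are independent, each indicator has mean $q$, and $Y_i$ has law $\pi$. So the final list has law $\pi$ and is independent of the epochs and the indicators. The closings are obtained by keeping each epoch independently with probability $q$, and hence form a Poisson process of rate $q(\Lambda+\beta)=\beta$. The new state therefore has law $\nu$. \qed

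\subsection{Proof of Corollary~\ref{cor:conv}}

We have $\nu(S_N)>0$, and by~\eqref{eq:conserve} the chain neither enters nor leaves $S_N$. Proposition~\ref{prop:inv} thus shows that $\nu_N$ is invariant.

Start anywhere in $S_N$. Suppose that in the first window at least $KN$ jobs arrive and every probe yields no passes. Then all servers end up closed. Suppose that in the second window no job arrives and every probe yields $K$ passes. Then the state is $((K,\dots,K),\emptyset)$. All this happens with probability at least
\[
\varepsilon=\Prob(\Poi(\Lambda\tau)\geq KN)\;\Prob(\xi=0)^N\;e^{-\Lambda\tau}\;\Prob(\xi=K)^N>0,
\]
whatever the starting state. This is Doeblin's condition. The chain can be coupled with a copy started from $\nu_N$ so that, in each pair of windows, the two merge with conditional probability at least $\varepsilon$. After $j$ windows the total variation distance is at most $(1-\varepsilon)^{\lfloor j/2\rfloor}$. \qed

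\begin{remark}
Although Theorem~\ref{th:scheme} does not need it, the full product form of \cite[Proposition~2]{BBL21} follows as well. The list and the residual closed times form a Markov process on $S_N$ in continuous time, with transition kernels $P_s$ that commute with the window kernel $P_\tau$. Hence $\nu_NP_s$ is invariant for $P_\tau$, and equals $\nu_N$ by Corollary~\ref{cor:conv}. Summing $\nu_N$ over the orders of the list, the equilibrium probability that $m_r$ servers have $r$ passes, for $r=0,\dots,K$ and $m_0+\dots+m_K=N$, is proportional to
\[
\frac{\tau^{m_0}}{m_0!}\,\frac{(m_1+\dots+m_K)!}{m_1!\cdots m_K!}\prod_{r=1}^K\Bigl(\frac{\Prob(\xi\geq r)}{\lambda N}\Bigr)^{m_r}.
\]
\end{remark}

\section{Conclusion}\label{sec:concl}

The constant update interval plays two roles. With unit speeds, intervals of length $1/\delta$ give equality in the tangent bound~\eqref{eq:tangent}. They also turn the closings of one window into the probes of the next, so that the equilibrium follows from the identities~\eqref{eq:closing} and~\eqref{eq:noclosing}.

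Like the original analysis, our proof of Theorem~\ref{th:scheme} relies on open servers pausing, which makes the numbers of issued passes independent and identically distributed. It does not address the work-conserving variant that was simulated in~\cite{BBL21}.

\begin{thebibliography}{99}

\bibitem{Barbour76}
A.~D. Barbour.
Networks of queues and the method of stages.
\emph{Advances in Applied Probability}, 8:584--591, 1976.

\bibitem{BCMP75}
F.~Baskett, K.~M. Chandy, R.~R. Muntz, and F.~G. Palacios.
Open, closed, and mixed networks of queues with different classes of customers.
\emph{Journal of the ACM}, 22:248--260, 1975.

\bibitem{BBL19}
M.~van der Boor, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
Hyper-scalable JSQ with sparse feedback.
arXiv:1903.02337, 2019.

\bibitem{BBL21}
M.~van der Boor, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
Optimal hyper-scalable load balancing with a strict queue limit.
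\emph{Performance Evaluation}, 149--150:102217, 2021.
Numbering and descriptions of proofs refer to the December 2020 version, arXiv:2012.08357.

\bibitem{BBLM22}
M.~van der Boor, S.~C. Borst, J.~S.~H. van Leeuwaarden, and D.~Mukherjee.
Scalable load balancing in networked systems: A survey of recent advances.
\emph{SIAM Review}, 64:554--622, 2022.

\bibitem{Burke56}
P.~J. Burke.
The output of a queuing system.
\emph{Operations Research}, 4:699--704, 1956.

\bibitem{DS83}
H.~Daduna and R.~Schassberger.
Networks of queues in discrete time.
\emph{Zeitschrift f\"ur Operations Research}, 27:159--175, 1983.

\bibitem{GTZ16}
D.~Gamarnik, J.~N. Tsitsiklis, and M.~Zubeldia.
Delay, memory, and messaging tradeoffs in distributed service systems.
In \emph{Proceedings of ACM SIGMETRICS}, 2016.

\bibitem{HB76}
J.~Hsu and P.~J. Burke.
Behavior of tandem buffers with geometric input and Markovian output.
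\emph{IEEE Transactions on Communications}, 24:358--361, 1976.

\bibitem{Kelly79}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem{MK22}
G.~Mendelson and X.~Kuang.
Load balancing using sparse communication.
arXiv:2206.02410, 2022.

\bibitem{PB68}
M.~Posner and B.~Bernholtz.
Closed finite queuing networks with time lags.
\emph{Operations Research}, 16:962--976, 1968.

\bibitem{Walrand83}
J.~Walrand.
A probabilistic look at networks of quasi-reversible queues.
\emph{IEEE Transactions on Information Theory}, 29:825--831, 1983.

\bibitem{Walrand88}
J.~Walrand.
\emph{An Introduction to Queueing Networks}.
Prentice Hall, 1988.

\bibitem{Zachary07}
S.~Zachary.
A note on insensitivity in stochastic networks.
\emph{Journal of Applied Probability}, 44:238--248, 2007.

\end{thebibliography}

\end{document}
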